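# The Complexity of the Solution Selected by Fixed-Point Shrinkage for $\ell_1$-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider the problem

$$\min\ \|x\|_1+\frac{\mu}{2}\|Ax-b\|^2$$

with rational data and more than one solution. The fixed-point shrinkage iteration (ISTA) converges to one of the solutions, and we ask whether that solution can be computed efficiently by any method. We prove that this task is PSPACE-hard. Hardness holds for the starting point zero, for matrices with $AA^\top=I$, and for all non-summable step sizes in $(0,2)$ at once. In the hard instances the solution set is a line segment, and it is hard to decide near which end the limit lies. It follows that the limit of gradient descent on a smooth convex function is also PSPACE-hard to compute. For a constant step size $\tau$ with $\tau\lambda_{\max}(A^\top A)$ bounded away from 2, we give two complementary upper bounds. The limit can be computed to any prescribed number of bits in polynomial space. It can also be approximated within $\varepsilon$ times its distance from the starting point in time polynomial in the input size and $1/\varepsilon$. The hard instances contain numbers of exponentially different magnitudes.

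**Keywords:** $\ell_1$ regularization, fixed point algorithm, non-unique solutions, implicit bias, PSPACE-completeness.

## 1 Introduction

A standard method for the $\ell_1$-regularized least squares problem

$$\min_{x\in\mathbb R^n}\ \|x\|_1+\frac{\mu}{2}\|Ax-b\|^2 \tag{1}$$

alternates a gradient step with shrinkage:

$$x^{k+1}=s_{\tau/\mu}\big(x^k-\tau A^\top(Ax^k-b)\big). \tag{2}$$

Here $s_\nu(t)=\operatorname{sgn}(t)\max\{|t|-\nu,0\}$ acts on each component. Hale, Yin and Zhang [16], following Daubechies, Defrise and De Mol [9], proved that (2) converges for $0<\tau<2/\lambda_{\max}(A^\top A)$ whether or not the solution is unique. They obtained $q$-linear rates under a rank or strict complementarity condition, and they embedded (2) in a continuation scheme that increases $\mu$ to a target value $\bar\mu$. Linear convergence has since been established in much greater generality [4, 14].

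### 1.1 Selection of a Solution

As noted in [16], different starting points can lead to different solutions. The iteration therefore selects a point $x^\infty$ of the solution set $X^*$.

Such selections often have simple descriptions. On a consistent linear system, gradient descent finds the solution nearest to its starting point, and mirror descent finds a Bregman projection [15]. The set $X^*$ is also easy to handle. One of its points can be found by convex quadratic programming, and $X^*$ is then an explicit polytope [26]. It is natural to expect that $x^\infty$ solves some tractable secondary problem over this polytope.

### 1.2 Our Approach and Main Results

We address two questions. Can $x^\infty$ be computed in polynomial time by some method that bypasses the iteration? If not, how well can it be approximated?

The answer to the first question is negative unless P = PSPACE. From a quantified Boolean formula we construct an instance with $AA^\top=I$ whose solution set is a segment. Started at zero, the iterates converge near one end if the formula is true and near the other end if it is false (Theorem 3.1). One instance serves for all non-summable step sizes in $(0,2)$.

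For the second question, let the step size be constant, with $\tau\lambda_{\max}(A^\top A)$ bounded away from 2. We approximate $x^\infty$ within $\varepsilon\|x^0-x^\infty\|$ in time polynomial in the input size and $1/\varepsilon$ (Theorem 3.2). So polynomial dependence on $1/\varepsilon$ is possible, while polynomial dependence on $\log(1/\varepsilon)$ would imply P = PSPACE.

The obstacle to a hardness proof is convexity. The map in (2) is non-expansive, so it cannot store a bit in one of two separated attracting states. We avoid the need for such states by evaluating the formula with an *acyclic* network. Its memory cells are integrators, which retain their values while their input is zero, and they are controlled by a slow clock. After a rescaling of the variables, this network is a small perturbation of the projected gradient flow of a convex quadratic on a box. We then show that shrinkage on a suitable matrix with orthonormal rows reproduces the flow, including its limit.

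### 1.3 Several Related Results

The closest statement known to us concerns the simplex method. Fearnley and Savani [13] proved that finding the optimal vertex returned by Dantzig's rule is PSPACE-complete; see also [1, 11]. Similar results hold for local search [21]. Šíma and Orponen [24] simulated polynomial-space computation in symmetric continuous-time Hopfield networks, using a counter and a non-convex energy. Chatziafratis, Roughgarden and Wang [6] did so with online gradient descent, where the loss changes from step to step. In our setting the objective is fixed and convex, and the iteration is non-expansive and convergent.

We borrow the device of geometrically decreasing weights, which stops later gates from disturbing earlier ones. It appears in [21, 24], and it is applied to non-convex box-constrained quadratic programs in [12].

For problem (1), Mairal and Yu [19] showed that the regularization path can have exponentially many segments, and Sharma [23] studied the complexity of tuning its parameter. Neither result concerns selection among solutions. The papers [8, 27] show, in other settings, that the point selected by a gradient method need not minimize a fixed regularizer. For (2), our result excludes every polynomial-time description, even one that depends on the data, unless P = PSPACE.

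### 1.4 Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[\cdot]_+$ for the positive part, and $\mathbf 1$ for a vector of ones. Rational numbers are encoded in binary, and "poly" denotes a fixed polynomial that may change from line to line.

Section 2 collects standard facts, and Section 3 states the results. Section 4 proves hardness, Section 5 presents the approximation method, and Section 6 concludes.

## 2 Optimal Solution Set and Basic Estimates

**Optimality.** Let $g(x)=A^\top(Ax-b)$. Then $x\in X^*$ if and only if $-\mu g(x)\in\partial\|x\|_1$. The quantities $Ax$, $g(x)$ and $\|x\|_1$ are constant on $X^*$ [16, Theorem 2.1].

**Hoffman's bound.** Let $\mathcal P=\{x:Gx\le a\}$ be nonempty, where $G$ has $n$ columns and rational entries of at most $S$ bits. Then

$$\operatorname{dist}(x,\mathcal P)\le2^{\mathrm{poly}(n,S)}\,\|[Gx-a]_+\|_\infty .$$

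The constant depends neither on the real vector $a$ nor on the number of rows [22, Theorem 10.5].

**Proximal steps.** Let $F(x)=\frac12\|Bx-b\|^2+\psi(x)$ with $\psi$ closed and convex, and let $x^+$ be the proximal gradient step of length $\tau$ from $x$. For every $z$,

$$\|x^+-z\|^2\le\|x-z\|^2-2\tau\big(F(x^+)-F(z)\big)+(\tau\|B\|^2-1)\|x^+-x\|^2. \tag{3}$$

This follows by combining the descent inequality for the smooth term with the strong convexity of the proximal subproblem; compare [3]. If $x^*$ minimizes $F$, then

$$F(z)-F(x^*)\ge\tfrac12\|B(z-x^*)\|^2. \tag{4}$$

**Fejér monotonicity.** Suppose that $x^k\to x^\infty$ and that the distance from $x^k$ to each point of a set $X$ is non-increasing. The triangle inequality gives

$$\|x^k-x^\infty\|\le2\operatorname{dist}(x^k,X). \tag{5}$$

The same holds for curves.

**Projected gradient flow.** Let $E$ be a convex quadratic on a box, with minimum value $E^*$. Its projected gradient flow is the Lipschitz curve with $\dot w_i=-\partial_iE(w)$ almost everywhere, except that a velocity pointing out of the box is replaced by zero. For every $z$ in the box,

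$$\langle\dot w,w-z\rangle\le E(z)-E(w). \tag{6}$$

The flow is Fejér monotone with respect to the minimizers and converges to a minimizer $w(\infty)$. Moreover $E(w(t))-E^*\le\|w(0)-w(\infty)\|^2/(2t)$. See [5].

## 3 Complexity Analysis

### 3.1 Hardness

In the first theorem, step $k$ of (2) may use its own parameters $\tau_k$ and $\mu_k$.

**Theorem 3.1.** *Given a quantified Boolean formula $\Psi$ and a rational $\eta\in(0,1/100]$, one can construct in polynomial time rational data $A,b,\bar\mu$ with the following properties.*

*i. $AA^\top=I$.*

*ii. For $\mu=\bar\mu$, the set $X^*$ is a line segment along which the coordinate $x_1$ runs from $0$ to $1$.*

*iii. Let $\tau_k\in(0,2)$ with $\sum_k\tau_k=\infty$. Let $\mu_k\le(1-\eta)\bar\mu$ during a finite, possibly empty, initial stretch, and $\mu_k=\bar\mu$ afterwards. Then the iterates from $x^0=0$ converge to a point $x^\infty\in X^*$, and*

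$$x_1^\infty\ge1-\eta\ \text{ if }\Psi\text{ is true},\qquad x_1^\infty\le\eta\ \text{ if }\Psi\text{ is false}.$$

The proof is given in Section 4. Deciding $\Psi$ is PSPACE-complete [25], so we obtain the following.

**Corollary 3.1.** *Fix $\tau\in(0,2)$ and $c<1/2$. It is PSPACE-hard to find a point within distance $c\operatorname{diam}X^*$ of the limit of (2), even when $x^0=0$, $AA^\top=I$ and $X^*$ is a segment.*

*Proof.* Take $\eta<1/2-c$ in Theorem 3.1. Such a point is closer to the endpoint that corresponds to the truth value of $\Psi$. The endpoints can be computed in polynomial time by convex quadratic and linear programming [18, 22]. □

The constant $1/2$ is sharp for segments, since the midpoint attains it. The result also transfers to unconstrained smooth minimization.

**Corollary 3.2.** *Let $H_\nu$ be the Huber function, defined by $H_\nu(0)=0$ and $H_\nu'(t)=t-s_\nu(t)$. Consider the convex function*

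$$\phi(u)=\sum_iH_\nu\big((a+Zu)_i\big),$$

*where $\nu,a,Z$ are rational and $Z$ is an orthogonal projection matrix, so that $\nabla\phi$ is $1$-Lipschitz. It is PSPACE-hard to compute, within distance $1/4$, the limit of gradient descent on $\phi$ from $u^0=0$ with step size $1$.*

*Proof.* Take the instance of Theorem 3.1, and put $Z=I-A^\top A$, $a=A^\top b$ and $\nu=1/\bar\mu$. With $\tau=1$, iteration (2) reads $x^{k+1}=s_\nu(a+Zx^k)$. If $u^k=Zx^k$, then $Za=0$ gives

$$u^{k+1}=Z(a+Zx^k)-ZH_\nu'(a+Zx^k)=Zx^{k+1}.$$

Hence $u^\infty=Zx^\infty$ and $x^\infty=s_\nu(a+u^\infty)$. Since $s_\nu$ is non-expansive, an approximation of $u^\infty$ within $1/4$ decides $\Psi$. □

### 3.2 Approximation

**Theorem 3.2.** *Fix $\kappa\in(0,1]$. Let $A,b,\mu,\tau,x^0$ be rational data of total size $S$, with $\tau>0$ and $\tau\lambda_{\max}(A^\top A)\le2-\kappa$. Let $x^\infty$ be the limit of (2).*

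*i. A point within $2^{-l}$ of $x^\infty$ can be computed in space $\mathrm{poly}(S,l)$.*

*ii. For $\varepsilon\in(0,1)$, a point within $\varepsilon\|x^0-x^\infty\|$ of $x^\infty$ can be computed in time $\mathrm{poly}(S,1/\varepsilon)$.*

The proof is given in Section 5. Together with Theorem 3.1, part i shows that computing $x^\infty$ to a number of bits given in unary is PSPACE-complete.

### 3.3 Discussion

Theorem 3.1 holds for every admissible step sequence, so it covers adaptive rules whose steps stay in $(0,2)$ and are non-summable. The instances satisfy $\bar\mu\|A^\top b\|_\infty\le1+\eta$. The permitted continuation stages therefore leave the iterate at zero, and the computation takes place in the last stage. We make no claim about schedules that use values strictly between $(1-\eta)\bar\mu$ and $\bar\mu$.

The default implementation in [16, Section 7.2.1] is covered, provided that it is run to convergence. Our matrices have at least five times as many columns as rows, so that implementation takes $\tau=1.999$, $x^0=\tau A^\top b$ and a single stage $\mu=\bar\mu$. Its first step applies $s_{\tau/\bar\mu}$ to $\tau(2-\tau)A^\top b$ and produces $x^1=0$.

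The hard instances contain numbers of exponentially different magnitudes, and $\operatorname{diam}X^*$ is exponentially small relative to $\|x^\infty\|$. By Theorem 3.2, this ratio cannot be inverse polynomial unless P = PSPACE. Our results concern the exact limit in the worst case, and they do not describe runs stopped by a practical tolerance.

## 4 Proof of Theorem 3.1

The proof passes from a network to a gradient flow, then to gradient projection, and finally to shrinkage.

### 4.1 An Acyclic Network

After inserting dummy variables, we may assume that $\Psi=\Psi_d$ with $d\ge2$, where $\Psi_0(z_1,\dots,z_d)$ is a Boolean circuit and

$$\Psi_i(z_{i+1},\dots,z_d)=\exists z_i\ \neg\Psi_{i-1}(z_i,\dots,z_d),\qquad i=1,\dots,d.$$

Set

$$T=4^d,\qquad\gamma=\frac1{80T},\qquad e_0=\frac{\gamma}{2T^2}.$$

The network has nodes $y_1,\dots,y_N\in[0,1]$. Node $i$ has a *drive* $\ell_i$, which is an affine function of $y_1,\dots,y_{i-1}$. A *run* is a Lipschitz curve that starts at $(\frac12,\dots,\frac12)$ and satisfies

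$$\dot y_i=\ell_i(y)+e_i(t),\qquad|e_i(t)|\le e_0, \tag{7}$$

almost everywhere, except that a velocity pointing out of $[0,1]$ is replaced by zero. The errors $e_i$ are arbitrary.

We divide $[0,T]$ into *slots* $[a,a+1]$ and write $a=\sum_{i=1}^da_i4^{i-1}$ in base four. Put $z_i(a)=1$ if $a_i=2$, and $z_i(a)=0$ otherwise. The digit $a_i$ controls a register $r_i$. The register is cleared when $a_i=0$, examines the two values of $z_i$ when $a_i=1,2$, and displays its result when $a_i=3$.

The nodes are listed below in order. Their number $N$ is polynomial in the size of $\Psi$, and we put $v=2N/\gamma^2$.

1. The clock $y_1$ has drive $1/(2T)$. We write $\theta=T(2y_1-1)$.

2. For $j=2d-1,\dots,0$, the node $\mathrm{bit}_j$ has drive $v\big(\theta-\sum_{i>j}2^i\,\mathrm{bit}_i-2^j\big)$.

3. A Boolean circuit reads these bits as the binary digits of $a$. An AND node with inputs $y,y'$ has drive $v(y+y'-\frac32)$, and a NOT node with input $y$ has drive $v(\frac12-y)$. The circuit computes $r_0=\Psi_0(z(a))$ and, for $1\le i\le d$, the truth values
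$$\mathrm{clear}_i=[a_i=0],\qquad\mathrm{open}_i=\big[a_i\in\{1,2\}\text{ and }(i=1\text{ or }a_{i-1}=3)\big].$$

4. For $i=1,\dots,d$, the node $\mathrm{set}_i$ has drive $v(\mathrm{open}_i-r_{i-1}-\frac12)$. It is followed by the register $r_i$, with drive $2(\mathrm{set}_i-\mathrm{clear}_i)$.

5. The last three nodes are $\mathrm{done}$, $\mathrm{yes}$ and $\mathrm{no}$. Their drives are $v(\theta-T+2)$, $v(r_d-\frac12-\mathrm{done})$ and $v(\frac12-r_d-\mathrm{done})$, respectively.

**Lemma 4.1.** *If $\Psi$ is true, then every run satisfies*

$$\mathrm{yes}=1\text{ on }[T-\tfrac72,T-3],\qquad\mathrm{no}=0\text{ on }[T-\tfrac72,\infty),\qquad\mathrm{yes}=0\text{ on }[T,\infty).$$

*If $\Psi$ is false, the same holds with $\mathrm{yes}$ and $\mathrm{no}$ exchanged.*

*Proof.* We use the following observation repeatedly. If a drive stays at least $v\gamma$, then its node reaches 1 within time $2/(v\gamma)=\gamma/N$ and remains there. Likewise, a drive that stays at most $-v\gamma$ brings its node to 0.

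By (7), $\theta$ is non-decreasing and $|\theta(t)-t|\le\gamma$ on $[0,T]$. On $[a+2\gamma,a+1-2\gamma]$ we thus have $\theta-a\in[\gamma,1-\gamma]$. If the higher bits are correct, the drive of $\mathrm{bit}_j$ equals

$$v\big((a\bmod2^{j+1})+(\theta-a)-2^j\big).$$

This is at least $v\gamma$ when the $j$th binary digit of $a$ is 1, and at most $-v\gamma$ when it is 0. The nodes in items 2 and 3 therefore settle one after another. They have their exact Boolean values on the *steady part* $[a+3\gamma,a+1-2\gamma]$ of the slot. Each steady part has length at least $3/4$, and the rest of $[0,T]$ has measure $5\gamma T=1/16$.

We claim that, for $1\le i\le d$ and throughout every slot with $a_i=3$,

$$\big|r_i-\Psi_i(z_{i+1}(a),\dots,z_d(a))\big|\le\tfrac14. \tag{8}$$

We argue by induction on $i$. If $\mathrm{open}_i=0$, the drive of $\mathrm{set}_i$ is at most $-v/2$. If $\mathrm{open}_i=1$, then $r_{i-1}$ is within $1/4$ of $\Psi_{i-1}$. This follows from the induction hypothesis when $i>1$, and from item 3 when $i=1$. Hence, on every steady part,

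$$\mathrm{set}_i=\mathrm{open}_i\wedge\neg\Psi_{i-1}.$$

Consider a block of $4^i$ consecutive slots on which $a_{i+1},\dots,a_d$ are fixed. On the steady part of its first slot the drive of $r_i$ is $-2$, so $r_i$ reaches 0. The non-steady times and the errors together can move $r_i$ by at most $2/16+e_0T\le1/4$.

If $\Psi_i$ is false, the drive of $r_i$ is non-positive at all steady times of the block. So $r_i\le1/4$ in its last quarter. If $\Psi_i$ is true, some slot with $a_i\in\{1,2\}$ has drive $+2$ on its steady part, and there $r_i$ reaches 1. The drive is non-negative at all later steady times of the block, so $r_i\ge3/4$ in its last quarter. This proves (8).

Since $T\ge16$, the register $r_d$ is within $1/4$ of $\Psi$ on $[T-4,T]$. The bounds on $\theta$ give $\mathrm{done}=0$ on $[1,T-3]$ and $\mathrm{done}=1$ on $[T-1,\infty)$.

Suppose that $\Psi$ is true. The drive of $\mathrm{no}$ is at most $-v/4$ on $[T-4,\infty)$. The drive of $\mathrm{yes}$ is at least $v/4$ on $[T-4,T-3]$ and at most $-v/2$ on $[T-1,\infty)$. This gives the three assertions, and the false case is symmetric. □

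### 4.2 A Convex Quadratic

Fix an integer $K\ge2$. We add two variables $p,q\in[-1,1]$ and put

$$u=(K+2)(\mathrm{yes}-\mathrm{no}),\qquad\rho=p+Kq-u.$$

Let $W\ge2K+3$ be an integer of polynomial length that bounds all $|\ell_j|+1$ and $|\partial_i\ell_j|$ on $[0,1]^N$. Set

$$\alpha=\frac{e_0}{(N+2)W^2}.$$

We introduce the scaled coordinates

$$w_i=\alpha^i(y_i-\tfrac12)\quad(1\le i\le N),\qquad w_p=\alpha^{N+1}p,\qquad w_q=\alpha^{N+1}q.$$

They range over a box $\prod_i[-\beta_i,\beta_i]$. Define

$$E(w)=\frac12\sum_{i=1}^N\alpha^{2i}\big(\alpha y_i-\ell_i(y)\big)^2+\frac12\alpha^{2N+2}\rho^2=:\frac12\|Rw-c\|^2. \tag{9}$$

The data $R,c,\beta$ are rational and computable in polynomial time. The first $N$ rows of $R$ involve only $w_1,\dots,w_N$, and they form a nonsingular triangular matrix.

**Proposition 4.1.** *At the limit of the projected gradient flow of $E$ from $w=0$, we have $\mathrm{yes}=\mathrm{no}=0$. Moreover $p\ge1-2/K$ if $\Psi$ is true, and $p\le-1+2/K$ if $\Psi$ is false.*

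*Proof.* We divide all velocities by $\alpha$, which does not change the limit. Before projection, the velocity of $y_i$ is then

$$-\alpha^{-2i-1}\frac{\partial E}{\partial y_i}=\ell_i-\alpha y_i+\sum_{j>i}\alpha^{2(j-i)-1}(\alpha y_j-\ell_j)\,\partial_i\ell_j+\alpha^{2(N+1-i)-1}\rho\,\partial_iu .$$

The terms after $\ell_i$ have total magnitude at most $\alpha(N+2)W^2=e_0$. Thus $y$ is a run, and Lemma 4.1 applies for all time. The other two variables satisfy

$$\dot p=-\rho/\alpha+n_p,\qquad\dot q=-K\rho/\alpha+n_q,$$

where $n_p,n_q$ are the inward corrections at the boundary.

Suppose that $\Psi$ is true. On $[T-\frac72,T-3]$ we have $u=K+2$, and hence $\rho\le-1$. Since $\alpha\le1/4$, both $p$ and $q$ equal 1 at time $T-3$. From then on $u\ge0$.

Put $M=Kp-q$, so that $M(T-3)=K-1$ and $\dot M=Kn_p-n_q$. If $M<K-1$, then $p<1$ and so $n_p\ge0$. Also, $n_q>0$ would require $q=-1$ and $\rho>0$, which is impossible when $u\ge0$. Hence $\dot M\ge0$ whenever $M<K-1$. It follows that $M\ge K-1$ at all later times.

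At the limit we have $\mathrm{yes}=\mathrm{no}=0$, so $u=0$. The limit minimizes $E$, which forces $p+Kq=0$. Therefore

$$p=\frac{KM}{K^2+1}\ge\frac{K(K-1)}{K^2+1}\ge1-\frac2K .$$

For false $\Psi$, reverse the signs of $p$ and $q$. □

### 4.3 From the Flow to Gradient Projection

We represent each coordinate of $w$ by two non-negative variables. For $x=(\xi,\xi')$, write

$$w=\xi-\xi',\qquad\sigma=\xi+\xi'-\beta.$$

For a small rational $\delta>0$, set

$$B=\begin{bmatrix}\frac12I&\frac12I\\ \delta R&-\delta R\end{bmatrix},\qquad b_0=\begin{bmatrix}\beta/2\\ \delta c\end{bmatrix},\qquad f_0(x)=\tfrac12\|Bx-b_0\|^2=\tfrac18\|\sigma\|^2+\delta^2E(w).$$

Let $X_0$ be the set of minimizers of $f_0$ over $x\ge0$. We consider the iteration

$$x^{k+1}=\big[x^k-\tau_k\nabla f_0(x^k)\big]_+,\qquad x^0=0. \tag{10}$$

In this subsection, $O(\cdot)$ hides a factor $2^{\mathrm{poly}}$ in the size of $(R,c,\beta)$. We take $\delta$ smaller than a suitable number of the form $2^{-\mathrm{poly}}$ in that size. Neither bound depends on the step sizes. In particular,

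$$BB^\top=\operatorname{diag}\big(\tfrac12I,\ 2\delta^2RR^\top\big)\preceq\tfrac12I.$$

**Lemma 4.2.** *Let $\tau_k\in(0,2)$ with $\sum_k\tau_k=\infty$. Then $f_0(x^k)$ is non-increasing, and the iterates (10) converge to a point of $X_0$. Its $w$-component $w^\infty$ satisfies*

$$\|w^\infty-w(\infty)\|=O(\sqrt\delta),$$

*where $w(t)$ is the projected gradient flow of $E$ from $0$.*

*Proof.* Since $\tau_k\|B\|^2\le1$, inequality (3) gives descent, Fejér monotonicity with respect to $X_0$, and $\sum_k\tau_k(f_0(x^{k+1})-\min f_0)<\infty$. Some cluster point is therefore optimal, and the sequence converges to it.

Let $x^*\in X_0$. Comparison with the point $(\beta/2,\beta/2)$ yields

$$\|\sigma^*\|\le2\delta\|c\|\le\|\beta\|. \tag{11}$$

Thus $\|x^*\|\le2\|\beta\|$, $\|x^k\|\le4\|\beta\|$ and $\|w^k\|\le6\|\beta\|$. Let $G=O(1)$ bound $\|\nabla E\|$ on the ball of radius $6\|\beta\|$. We also note that, for $x\ge0$, the vector $w$ lies within distance $\|\sigma\|$ of the box, because $|w_i|\le\beta_i+\sigma_i$.

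*Step 1: reaching the center.* Without the projection, a step of (10) is

$$\sigma\mapsto(1-\tau_k/2)\sigma,\qquad w\mapsto w-2\tau_k\delta^2\nabla E(w).$$

Let $\Sigma_k=\sum_{j<k}\tau_j$, and let $k_0$ be the first index with $\Sigma_{k_0}\ge1/\delta$. For $k\le k_0$, the unprojected recursion gives

$$\xi^k+\xi'^k\ge(1-e^{-\Sigma_k/2})\beta\ge\tfrac13\min\{\Sigma_k,1\}\beta,\qquad\|w^k\|\le6\delta G\min\{\Sigma_k,1\}.$$

We may assume that $18\delta G\le\min_i\beta_i$. By induction, the projection is then inactive up to step $k_0$. Consequently $x^{k_0}$ is within $O(\delta)$ of $(\beta/2,\beta/2)$.

*Step 2: following the flow.* We use the comparison by variational inequalities that is standard for gradient flows [20]. For $k\ge k_0$, put

$$h_k=2\delta^2\tau_k,\qquad t_k=\sum_{j=k_0}^{k-1}h_j,\qquad\bar x^k=\tfrac12\big(\beta+w(t_k),\ \beta-w(t_k)\big).$$

Write $\sigma$ for $\sigma^{k+1}$. Inequality (3) with $z=\bar x^k$ gives

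$$\|x^{k+1}-\bar x^k\|^2\le\|x^k-\bar x^k\|^2-\frac{\tau_k}4\|\sigma\|^2-h_k\big(E(w^{k+1})-E(w(t_k))\big). \tag{12}$$

Next apply (6) with $z$ equal to the projection of $w^{k+1}$ onto the box. Since $\|\dot w\|\le G$, we obtain for $t\in[t_k,t_{k+1}]$

$$\frac12\frac{d}{dt}\|w(t)-w^{k+1}\|^2\le E(w^{k+1})-E(w(t_k))+2G\|\sigma\|+G^2h_k. \tag{13}$$

For every $j$ we have $\|x^{k+1}-\bar x^j\|^2=\frac12\|\sigma\|^2+\frac12\|w^{k+1}-w(t_j)\|^2$. We integrate (13) and add (12). The terms containing $E$ cancel, which leaves

$$\|x^{k+1}-\bar x^{k+1}\|^2-\|x^k-\bar x^k\|^2\le-\frac{\tau_k}4\|\sigma\|^2+2Gh_k\|\sigma\|+G^2h_k^2\le12\,\delta^2G^2h_k.$$

Choose $k$ with $t_k\in[1/\delta,2/\delta]$. Summation and Step 1 give

$$\|x^k-\bar x^k\|=O(\sqrt\delta). \tag{14}$$

*Step 3: passing to the limit.* At this index, $E(w(t_k))-E^*=O(\delta)$. Inequalities (4) and (5), together with Hoffman's bound, give $\|w(t_k)-w(\infty)\|=O(\sqrt\delta)$.

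By (11), we have $f_0(x^*)\ge\delta^2(E^*-G\|\sigma^*\|)=\delta^2(E^*-O(\delta))$. Therefore (4) implies

$$\tfrac12\delta^2\|R(w(t_k)-w^*)\|^2\le f_0(\bar x^k)-f_0(x^*)=O(\delta^3).$$

The solution set has the description

$$X_0=\{x\ge0:\ \sigma=\sigma^*,\ Rw=Rw^*\},$$

whose constraint matrix does not involve $\delta$. Hoffman's bound and (11) now give $\operatorname{dist}(\bar x^k,X_0)=O(\sqrt\delta)$. By (14) and (5), $x^k$ is within $O(\sqrt\delta)$ of its limit. Combining these estimates proves the lemma. □

### 4.4 From Gradient Projection to Shrinkage

*Proof of Theorem 3.1.* Take $K=\lceil4/\eta\rceil$. By Lemma 4.2 we can choose $\delta$, of polynomial length, such that

$$\|w^\infty-w(\infty)\|\le\alpha^{N+1}\eta/2 \tag{15}$$

for all admissible step sizes.

*The matrix.* Let $C_1=\frac14[\,I\ \cdots\ I\,]$, with eight identity blocks, so that $C_1C_1^\top=\frac12I$. We also need a rational matrix $C_2$ with

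$$C_2C_2^\top=I-2\delta^2RR^\top.$$

To obtain one in polynomial time, compute a rational $LDL^\top$ factorization of the right-hand side. Write each positive pivot $a/a'$ as $aa'/a'^2$, and expand the integer $aa'$ in binary. Every power of two is a square or a sum of two equal squares. Each pivot is thus a sum of polynomially many rational squares, which gives $C_2$.

Define

$$A=\big[\,B\ \ \operatorname{diag}(C_1,C_2)\,\big],\qquad b=b_0+\frac2{\bar\mu}\begin{bmatrix}\mathbf 1\\0\end{bmatrix},$$

where $\bar\mu>0$ is a rational of polynomial length with $\bar\mu\|b_0\|\le\eta$. Then $AA^\top=I$, which is part i.

*The iterates.* At a point $(x,0)$, with $x$ indexed by the columns of $B$, the gradient is

$$g=A^\top(Bx-b_0)-\frac1{\bar\mu}\big(\mathbf 1;\ \tfrac12\mathbf 1;\ 0\big). \tag{16}$$

The three blocks correspond to $B$, $C_1$ and $C_2$. If $f_0(x)\le f_0(0)$, then the first term has norm at most $\|b_0\|\le\eta/\bar\mu$.

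Taking $x=0$ gives $\bar\mu\|A^\top b\|_\infty\le1+\eta$. Hence the iterate remains zero while $\mu_k\le(1-\eta)\bar\mu$.

Now let $\mu_k=\bar\mu$, $x\ge0$ and $f_0(x)\le f_0(0)$. On the columns of $C_1$ and $C_2$ we have $\bar\mu|g_j|\le\frac12+\eta<1$, so these coordinates stay zero. On the columns of $B$, the vector to be shrunk is

$$x-\tau_k\nabla f_0(x)+(\tau_k/\bar\mu)\mathbf 1.$$

It is non-negative, so shrinkage returns $[x-\tau_k\nabla f_0(x)]_+$. By induction, the last stage of (2) is exactly (10), padded with zeros.

*The solution set.* For $x\in X_0$, formula (16) and the optimality conditions for $f_0$ show that $(x,0)\in X^*$. Every point of $X^*$ has the same gradient and the same image under $A$. By (16), it therefore vanishes outside the columns of $B$ and is non-negative on them. Hence $X^*=X_0\times\{0\}$.

All points of $X_0$ share $\sigma$ and $Rw$. By the triangular structure of $R$, they also share their first $N$ pairs of coordinates. In particular they share the value of $u$, and Proposition 4.1 together with (15) gives $|u|\le(K+2)\alpha\eta\le1$.

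The remaining four coordinates enter $f_0$ only through $\sigma_p$, $\sigma_q$ and $\rho$. These three quantities vanish at a non-negative point exactly when

$$p\in[-1,1],\quad q=\frac{u-p}K,\quad(\xi_p,\xi_p')=\frac{\alpha^{N+1}}2(1+p,1-p),\quad(\xi_q,\xi_q')=\frac{\alpha^{N+1}}2(1+q,1-q).$$

So $X^*$ is a segment, along which $\xi_p$ runs over $[0,\alpha^{N+1}]$.

Finally, list $\xi_p$ as the first coordinate. Multiply $b$ by $\alpha^{-(N+1)}$ and $\bar\mu$ by $\alpha^{N+1}$, which multiplies all iterates and solutions by $\alpha^{-(N+1)}$. Then $x_1=(1+p)/2$ on $X^*$, which proves part ii. By Proposition 4.1 and (15), $x_1^\infty$ differs from the truth value of $\Psi$ by at most $1/K+\eta/4\le\eta$. This proves part iii. □

## 5 A Doubling Method

We now work under the assumptions of Theorem 3.2. Let $\mathcal T$ be the non-expansive map in (2), and put

$$D=\|x^0-x^\infty\|,\qquad\Delta_k=\|x^{k+1}-x^k\|.$$

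Since $\|x^\infty\|_1\le\mu\|b\|^2/2$, we have $D\le2^{\mathrm{poly}(S)}$.

### 5.1 Two Estimates

Rates of the first kind below are known [10]. We include the argument for the sake of the constants.

**Lemma 5.1.** *For $k\ge1$,*

$$\Delta_{2k}\le\frac{2D}{\kappa k},\qquad\|x^k-x^\infty\|\le\frac{2^{\mathrm{poly}(S)}D}{\sqrt k}.$$

*Proof.* Let $F(x)=\frac12\|Ax-b\|^2+\|x\|_1/\mu$ and $\Gamma_k=\tau(F(x^k)-F(x^\infty))$. The map $\mathcal T$ is averaged with constant $2/(4-\tau\|A\|^2)$ [2]. Hence $\Delta_k$ is non-increasing and $\sum_k\Delta_k^2\le2D^2/\kappa$.

Inequality (3) with $z=x^k$ gives $\Gamma_k-\Gamma_{k+1}\ge\kappa\Delta_k^2/2$. Summing (3) with $z=x^\infty$ then gives $\Gamma_k\le2D^2/(\kappa k)$. Thus $k\kappa\Delta_{2k}^2/2\le\Gamma_k$, which proves the first estimate.

By (4) and the inequality $\|Ax^\infty-b\|\le\|b\|$,

$$\|A(x^k-x^\infty)\|\le\sqrt{2\Gamma_k/\tau},\qquad\|x^k\|_1-\|x^\infty\|_1\le\frac{\mu\Gamma_k}\tau+\mu\|b\|\sqrt{2\Gamma_k/\tau}.$$

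The set $X^*$ is defined by $Ax=Ax^\infty$ and by the inequalities $s^\top x\le\|x^\infty\|_1$ for $s\in\{\pm1\}^n$. Hoffman's bound and (5) give the second estimate. □

For $\lambda>0$, let $J_\lambda x$ be the unique solution $z$ of

$$z=\frac{x+\lambda\mathcal Tz}{1+\lambda}.$$

The map $J_\lambda$ is non-expansive and fixes $x^\infty$. The next lemma shows that it can stand in for $\lambda$ steps of (2). Its proof uses the recursion of Crandall and Liggett [7] and Kobayashi [17].

**Lemma 5.2.** *For positive integers $\lambda$ and $P$,*

$$\|J_\lambda^Px-\mathcal T^{P\lambda}x\|\le\lambda\sqrt{2P}\,\|x-\mathcal Tx\|.$$

*Moreover, $J_\lambda x$ is obtained by solving one convex quadratic program.*

*Proof.* Let $r=\|x-\mathcal Tx\|$ and $a_{ij}=\|J_\lambda^ix-\mathcal T^jx\|$. The defining equation gives $\|J_\lambda x-x\|\le\lambda r$. Hence $a_{i0}\le i\lambda r$ and $a_{0j}\le jr$. For $i,j\ge1$, the same equation gives

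$$a_{ij}\le\frac{a_{i-1,j}+\lambda a_{i,j-1}}{1+\lambda}.$$

The numbers $(i\lambda-j)^2+i\lambda(\lambda+1)$ satisfy this recursion with equality. By induction and the concavity of the square root,

$$a_{ij}\le r\sqrt{(i\lambda-j)^2+i\lambda(\lambda+1)}.$$

Taking $i=P$ and $j=P\lambda$ proves the estimate.

Put $\vartheta=\lambda/(1+\lambda)$, $V=I-\tau A^\top A$ and $c=(1-\vartheta)Vx+\tau A^\top b$. The vector $y=\mathcal TJ_\lambda x$ satisfies $y=s_{\tau/\mu}(\vartheta Vy+c)$. This is the optimality condition for

$$\min_y\ \frac\tau\mu\|y\|_1+\frac12y^\top(I-\vartheta V)y-c^\top y,$$

where $I-\vartheta V\succ0$. Finally, $J_\lambda x=(1-\vartheta)x+\vartheta y$. □

### 5.2 The Algorithm and the Proof of Theorem 3.2

**Algorithm 1** (doubling method). Given an even integer $P$ and an integer $Q$:

1. Set $\tilde x=\mathcal T^Px^0$.
2. For $j=0,\dots,Q-1$, replace $\tilde x$ by $J_{2^j}^P\tilde x$.
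3. Return $\tilde x$.

*Proof of Theorem 3.2.* For part i, Lemma 5.1 provides $k=2^{\mathrm{poly}(S,l)}$ with $\|x^k-x^\infty\|\le2^{-l-1}$. Perform $k$ steps of (2), rounding each with error at most $2^{-l-1}/k$. Since $\mathcal T$ is non-expansive, the errors add up to at most $2^{-l-1}$. The current vector and the counter occupy polynomial space.

For part ii, return $x^0$ if $\Delta_0=0$. Otherwise, use Lemma 5.1 to choose $Q=\mathrm{poly}(S)+O(\log(1/\varepsilon))$ such that $\|x^k-x^\infty\|\le\varepsilon D/3$ for all $k\ge2^Q$. Let $P$ be the least even integer with $P\ge(18Q/(\kappa\varepsilon))^2$.

Round $j$ of Algorithm 1 replaces the passage from $x^k$ to $x^{2k}$, where $k=2^jP$. By Lemmas 5.1 and 5.2,

$$\|J_{2^j}^Px^k-x^{2k}\|\le2^j\sqrt{2P}\cdot\frac{4D}{\kappa2^jP}\le\frac{6D}{\kappa\sqrt P}.$$

Non-expansiveness prevents earlier errors from growing. The output is therefore within $6QD/(\kappa\sqrt P)\le\varepsilon D/3$ of $x^{2^QP}$.

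Round each of the $P(Q+1)$ intermediate vectors with error at most $\varepsilon\Delta_0/(6P(Q+1))$. Since $\Delta_0\le2D$, this adds at most $\varepsilon D/3$ to the error. Since $\Delta_0\ge2^{-\mathrm{poly}(S)}$, all numbers keep polynomial length. Each quadratic program is solvable in polynomial time [18], which completes the proof. □

## 6 Conclusions

Problem (1) can be solved in polynomial time, but the particular solution selected by shrinkage is PSPACE-hard to compute. This remains so for orthonormal rows and a one-dimensional solution set. For a constant step size bounded away from the stability limit, the selected solution can nevertheless be approximated efficiently, to any inverse-polynomial fraction of its distance from the starting point.

We leave open whether hardness persists for matrices with small integer entries. We also leave open the complexity of the solution selected by infinitely slow continuation.
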